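# A Lower Bound for Pseudo-Skeleton Approximations Computed from the Intersection Submatrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a real $m\times n$ matrix $A$ lie within $\varepsilon$ of a rank $r$ matrix in the 2-norm, and let $p=\min(m,n)\ge 3r$. We consider approximations $CGR$ built on $r$ columns and $r$ rows of $A$, where $G$ is a function of the submatrix $\hat A$ at their intersection. For every such function there is an $A$ on which all choices of rows and columns give the error $\Omega(\varepsilon\, r^{1/4}\sqrt p)$, although an unrestricted $G$ achieves $16\,\varepsilon\sqrt p$. Thus the rank-independent accuracy that the Goreinov–Tyrtyshnikov–Zamarashkin conjecture predicts for unrestricted $G$ is impossible for $C\hat A^{-1}R$ and its truncated versions.

## 1 Introduction

A *cross* of $A\in\mathbb R^{m\times n}$ consists of $r$ columns $C\in\mathbb R^{m\times r}$ and $r$ rows $R\in\mathbb R^{r\times n}$, taken in their original order. We denote their intersection by $\hat A$, put $p=\min(m,n)$, and consider matrices with

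$$\sigma_{r+1}(A)\le\varepsilon. \tag{1}$$

Let $t(r,n)$ be the least number such that every real $n\times r$ matrix with orthonormal columns has an $r\times r$ submatrix whose inverse has 2-norm at most $t(r,n)$. Tyrtyshnikov, Goreinov and Zamarashkin [1] proved that under (1) some cross and some $G$ satisfy

$$\|A-CGR\|_2=\mathcal O\big(\varepsilon\,(t(r,m)+t(r,n))\big). \tag{2}$$

It is known that $t(r,n)\le\sqrt{rn}$ [2], and it is conjectured in [1] that

$$t(r,n)\le\sqrt n. \tag{3}$$

The conjecture, proved for $r=2$ in [3], would remove the rank from (2) altogether.

The matrix $G$ in (2) depends on all of $A$. The second theorem of [1] computes $G$ from $\hat A$ alone and loses a further factor of order $t(r,p)$. Is some loss necessary, if the cross may be chosen with complete knowledge of $A$? We show that it is.

By a *rule* we mean any map $g:\mathbb R^{r\times r}\to\mathbb R^{r\times r}$. It may depend on $r,m,n,\varepsilon$, and no regularity is assumed.

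**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $r\ge1$, $p\ge3r$, $\varepsilon>0$, and let a list of at most $2^r$ rules be given. Then there exists $A\in\mathbb R^{m\times n}$ satisfying (1) such that*

$$\|A-C\,g(\hat A)\,R\|_2\ \ge\ c\,\varepsilon\,r^{1/4}\sqrt p \tag{4}$$

*for every cross and every rule $g$ in the list, while some cross and some $G$ give*

$$\|A-CGR\|_2\le16\,\varepsilon\sqrt p. \tag{5}$$

*The ratio $\sigma_r(A)/\varepsilon$ can be made arbitrarily large.*

Let $\hat A_\tau^+$ be the pseudoinverse of $\hat A$ after its singular values below $\tau$ are discarded. This is the choice of $G$ in the second theorem of [1]. The $r+1$ possible truncation ranks form an admissible list of rules, and we obtain the following.

**Corollary.** *For $p\ge3r$ there is an $A$ satisfying (1) such that $\|A-C\hat A_\tau^+R\|_2\ge c\,\varepsilon\, r^{1/4}\sqrt p$ for all crosses and all $\tau\ge0$. In particular, the Schur complement left by $r$ steps of Gaussian elimination has at least this norm, whatever the pivots.*

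The best general upper bound we know for $G=\hat A^{-1}$ is $\mathcal O(\varepsilon r\sqrt p)$ [4], [5]; see [6] for estimates that depend on the spectrum. Earlier lower bounds come from approximation by columns alone [7], [8]. They have order $\varepsilon\sqrt p$ in all real examples known to us. They apply to every $G$, so for square matrices they cannot grow with $r$ unless (3) is false. (The complex analogue of (3) does fail by an unbounded factor; see the introduction of [9].)

For $G=\hat A^{-1}$ there is also the elementary lower bound $(r+1)\varepsilon$, approached by matrices of order $r+1$ whose inverses have nearly equal entries. Estimate (4) exceeds the order $\varepsilon\sqrt p$ by the factor $r^{1/4}$, uniformly in $p$, and exceeds $(r+1)\varepsilon$ when $p\gg r^{3/2}$. It does not depend on (3).

The example is obtained in two stages:

(a) we find subspaces in which every $r\times r$ submatrix has about $\sqrt r$ small singular values, although one submatrix obeys (3) up to a constant;

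(b) we add a perturbation that shows only $2^{\mathcal O(r)}$ different patterns in the relevant submatrices, however large $A$ is.

The small singular values amplify about $r$ independent parameters of the perturbation. By (b), the freedom to choose the cross is insufficient to cancel them or to communicate them to the rule.

At the price of a logarithm, the bound extends to methods that read the whole cross, know its position, and return an arbitrary matrix. We may even give them $b$ further bits of information about $A$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $n\ge2r$, $\varepsilon>0$, let $b\ge0$ be an integer, and assume that $L=b+r\ln(en/r)\le cr^2$. Let $\Psi_1,\dots,\Psi_{2^b}$ be Borel maps that assign an $n\times n$ matrix to $C$, $R$ and the index sets $\alpha,\beta$ of a cross. Then there exists $A\in\mathbb R^{n\times n}$ satisfying (1) such that, for all crosses and all $j$,*

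$$\|A-\Psi_j(\alpha,\beta,C,R)\|_2\ \ge\ c\,\varepsilon\,\frac{r\sqrt n}{L^{3/4}}. \tag{6}$$

For $b=0$ the right-hand side is $c\,\varepsilon\, r^{1/4}\sqrt n/\ln^{3/4}(en/r)$. If $n\ge 2r$ is polynomial in $r$, the accuracy $\mathcal O(\varepsilon\sqrt n)$ requires $\Omega(r^{4/3})$ bits in addition to the cross.

We do not know whether the exponent $1/4$ is sharp. The last theorem shows that raising it above $1/2$ would refute (3).

**Theorem 3.** *There is an absolute integer $q$ such that every $A\in\mathbb R^{m\times n}$ of rank at least $r$ satisfying (1) has a cross with nonsingular $\hat A$ and*

$$\|A-C\hat A^{-1}R\|_2\le\varepsilon\,\big(1+\sqrt3\,t(r,qr)\big)^2\sqrt{p/r}. \tag{7}$$

*If (3) holds, this is $\mathcal O(\varepsilon\sqrt{rp})$.*

In the proofs we take $\varepsilon=1$, rescaling the rules and maps if necessary. For index sets $\alpha,\beta$, the rows $\alpha$ of a matrix $W$ form $W_\alpha$, and their intersection with the columns $\beta$ is $W_{\alpha\beta}$. The Frobenius norm is $\|\cdot\|_{\rm F}$. The letters $c_i,K_i,\gamma$ denote positive absolute constants.

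A *Gaussian* matrix has independent standard normal entries. We use three known estimates. For a Gaussian $N\times r$ matrix $\Gamma$ (see [10, Section 10]),

$$\mathbb P\{\|\Gamma\|_2>\sqrt N+\sqrt r+u\}\le e^{-u^2/2}\qquad(u\ge0), \tag{8}$$

$$\mathbb P\Big\{\sigma_{\min}(\Gamma)\le\frac{N-r+1}{eu\sqrt N}\Big\}\le u^{-(N-r+1)}\qquad(u\ge1,\ r\ge2,\ N\ge r+4). \tag{9}$$

For a Gaussian $r\times r$ matrix and $1\le k\le r/2$, Szarek [11] proved that

$$\mathbb P\{\sigma_{r-k+1}(\Gamma)>K_0k/\sqrt r\}\le K_0e^{-\gamma k^2}. \tag{10}$$

We fix $\kappa\ge2$ with $\gamma\kappa^2\ge11$. We also use the fact that a ball of radius $\rho$ in $\mathbb R^s$ has volume at most $(5\rho/\sqrt s)^s$.

**Proof of Theorem 1.** Assume first that $r\ge r_0$, a sufficiently large absolute constant. Put

$$N=\lfloor 3r/2\rfloor,\qquad s=\lceil r/2\rceil,\qquad k=\lceil\kappa\sqrt r\,\rceil\le r/2 .$$

For $\xi\in\mathbb R^N$ let $D(\xi)=\operatorname{diag}(\xi)$.

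*Stage (a).* We shall find $U,V\in\mathbb R^{N\times r}$ with orthonormal columns, with all $r\times r$ submatrices nonsingular, and with two further properties. First, for $\alpha_0=\{1,\dots,r\}$,

$$\|U_{\alpha_0}^{-1}\|_2\le7\sqrt r,\qquad \|V_{\alpha_0}^{-1}\|_2\le7\sqrt r. \tag{11}$$

Second, if $\xi$ is uniform in $[-1,1]^N$, then for all $r$-element sets $\alpha,\beta$ and all $Y\in\mathbb R^{r\times r}$,

$$\mathbb P\big\{\|U_\alpha^{-1}D(\xi)_{\alpha\beta}V_\beta^{-T}-Y\|_2\le c_1r^{3/4}\big\}\le2^{-6r}. \tag{12}$$

Two auxiliary estimates are needed. The first is that a Gaussian $r\times r$ matrix satisfies

$$\mathbb P\{\sigma_{\min}(\Gamma)\ge1\}\ge e^{-3r}. \tag{13}$$

The eigenvalues of $\Gamma^T\Gamma$ have density proportional to $\prod_i\lambda_i^{-1/2}e^{-\lambda_i/2}\prod_{i<j}|\lambda_i-\lambda_j|$. Shifting them all by 1 shows that the probability in (13) equals

$$e^{-r/2}\,\mathbb E\prod_i\Big(\frac{\lambda_i}{1+\lambda_i}\Big)^{1/2}.$$

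Since $\mathbb E\sum\lambda_i=r^2$, concavity gives $\mathbb E\sum\ln(1+\lambda_i)\le r\ln(1+r)$. The determinant of $\Gamma^T\Gamma$ is distributed as a product of independent variables $\chi_1^2,\dots,\chi_r^2$, and

$$\mathbb E\ln\chi_j^2\ge\ln j+\mathbb E\ln\chi_1^2\ge\ln j-2.$$

Hence $\mathbb E\sum\ln\lambda_i\ge r\ln r-3r$. By Jensen's inequality the probability is at least $e^{-2r-1/2}$, which proves (13).

For the second estimate, let $x_1,y_1,\dots,x_s,y_s$ be independent Gaussian vectors in $\mathbb R^k$. Let $v$ be the $s$-dimensional volume of the parallelepiped spanned by the matrices $x_iy_i^T$ in $\mathbb R^{k\times k}$. We claim that for $\delta>0$

$$\mathbb P\{v\le(\delta k)^s\}\le(4\sqrt\delta)^s. \tag{14}$$

Put $\mu=\mathbb E|\zeta|^{-1/2}<1.73$, where $\zeta$ is standard normal. If $f$ is a nonzero positive semidefinite quadratic form in a Gaussian vector, then $f/\mathbb Ef$ is a convex combination of squares of standard normal variables. By convexity,

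$$\mathbb Ef^{-1/4}\le\mu(\mathbb Ef)^{-1/4}.$$

Now $v=d_1\cdots d_s$, where $d_i$ is the distance from $x_iy_i^T$ to the span of its predecessors. Condition on the predecessors. Then $d_i^2$ is a positive semidefinite quadratic form in each of $x_i$ and $y_i$. Its mean is the codimension of the span, which is at least $k^2-s\ge k^2/2$. Applying the last inequality in $x_i$ and then in $y_i$ bounds the conditional mean of $d_i^{-1/2}$ by $\mu^2(k^2/2)^{-1/4}\le4/\sqrt k$. Thus $\mathbb Ev^{-1/2}\le(4/\sqrt k)^s$, and (14) follows from Markov's inequality.

Take independent Gaussian $N\times r$ matrices $\Gamma,\Gamma'$. For each $r$-element set $\alpha$, consider the span of the left singular vectors of $\Gamma_\alpha$ that belong to its $k$ smallest singular values. This subspace is uniformly distributed. Draw $P^\alpha$ from the law of a Gaussian $r\times k$ matrix conditioned to have this column space. The unconditional law of $P^\alpha$ is then Gaussian. Independently, construct $Q^\beta$ from $\Gamma'_\beta$ in the same way.

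For given $\alpha,\beta$, denote the rows of $P^\alpha$ by $x_a^T$, $a\in\alpha$, and those of $Q^\beta$ by $y_a^T$, $a\in\beta$. Since $|\alpha\cap\beta|\ge2r-N=s$, we can fix an $s$-element set $S_{\alpha\beta}\subset\alpha\cap\beta$. Consider the following conditions, for all $\alpha$ and $\beta$:

- the 2-norms of $\Gamma,\Gamma',P^\alpha,Q^\beta$ are at most $7\sqrt r$;
- the smallest singular values of $\Gamma$ and $\Gamma'$ are at least $c_2\sqrt r$;
- the $k$ smallest singular values of $\Gamma_\alpha$ and of $\Gamma'_\beta$ are at most $K_0k/\sqrt r$;
- the matrices $x_ay_a^T$, $a\in S_{\alpha\beta}$, span a volume of at least $(c_3k)^s$.

For small $c_2,c_3$, each single condition fails with probability at most $e^{-10r}$. This follows from (8), from (9) with $u=e^{20}$, from (10), and from (14), respectively. There are at most $2\cdot4^N\le2\cdot8^r$ conditions, so the probability that any fails is less than $e^{-6r}$.

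By (13), with probability at least $e^{-6r}$ both $\Gamma_{\alpha_0}$ and $\Gamma'_{\alpha_0}$ have all singular values at least 1. We can therefore fix an outcome in which this happens, all the conditions hold, and all $r\times r$ submatrices of $\Gamma,\Gamma'$ are nonsingular. Set

$$U=\Gamma(\Gamma^T\Gamma)^{-1/2},\qquad V=\Gamma'(\Gamma'^T\Gamma')^{-1/2}.$$

Then (11) holds, and

$$\|(P^\alpha)^TU_\alpha\|_2,\ \|(Q^\beta)^TV_\beta\|_2\ \le\ \frac{7K_0k}{c_2\sqrt r}\le K_1 .$$

Suppose that the event in (12) occurs. Multiply the matrix there by $(P^\alpha)^TU_\alpha$ on the left and by $V_\beta^TQ^\beta$ on the right. For a fixed $k\times k$ matrix $Y'$ we get

$$\Big\|\sum_{a\in\alpha\cap\beta}\xi_a\,x_ay_a^T-Y'\Big\|_{\rm F}\le K_1^2c_1r^{3/4}\sqrt k .$$

Fix the coordinates of $\xi$ outside $S_{\alpha\beta}$. The other $s$ coordinates enter through a linear map that multiplies volumes by at least $(c_3k)^s$. Since $ks\ge r^{3/2}$, the probability of the event is at most

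$$\left(\frac{5K_1^2c_1r^{3/4}}{2c_3\sqrt{ks}}\right)^s\le\left(\frac{5K_1^2c_1}{2c_3}\right)^s.$$

For small $c_1$ this is at most $2^{-12s}\le2^{-6r}$, and (12) is proved.

*Stage (b).* Let $h$ be the largest power of two with $Nh\le p$. Then $h\ge2$ and $p/(3r)\le h\le p/r$. Take a Hadamard matrix $H_0$ of order $h/2$, and put

$$H=\begin{bmatrix}H_0&-H_0\\-H_0&H_0\end{bmatrix},\qquad w=h^{-1/2}(1,\dots,1)^T\in\mathbb R^h.$$

The entries of $H$ are $\pm1$. Moreover, $Hw=H^Tw=0$ and $\|H\|_2=\sqrt{2h}$. For $X\in\mathbb R^{r\times r}$ and $\xi\in[-1,1]^N$ define

$$A=\tilde UX\tilde V^T+F,\qquad \tilde U=U\otimes w,\quad \tilde V=V\otimes w,\quad F=\frac{D(\xi)\otimes H}{\sqrt{2h}}, \tag{15}$$

and pad these matrices with zeros so that $A$ is $m\times n$. We have $\tilde U^TF=0$, $F\tilde V=0$ and $\|F\|_2\le1$. In particular, (1) holds. For a given cross, let $\hat U$ and $\hat V$ be the corresponding $r\times r$ submatrices of $\tilde U$ and $\tilde V$.

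Every matrix (15) satisfies (5). Indeed, take one row and one column from each of the first $r$ blocks. By (11), the inverses of $\hat U$ and $\hat V$ have norms at most $7\sqrt{rh}\le7\sqrt p$. If $F_R$ denotes the selected rows of $F$, then

$$\|A-AR^+R\|_2\le\|A-\tilde U\hat U^{-1}R\|_2=\|F-\tilde U\hat U^{-1}F_R\|_2\le8\sqrt p .$$

The same bound holds for $A-CC^+A$. For $G=C^+AR^+$ the error equals $(A-CC^+A)+CC^+(A-AR^+R)$, which gives (5).

It remains to choose $X$ and $\xi$. Put $\rho=c_1r^{3/4}\sqrt{h/2}$, and consider only $X$ with $\sigma_{\min}(X)\ge\rho/2$. Suppose that for some cross and some rule in the list

$$\|A-C\,g(\hat A)\,R\|_2\le\rho/4. \tag{16}$$

Note that $\tilde U^TC=X\hat V^T$ and $R\tilde V=\hat UX$. Multiplying the error by $\tilde U^T$ and $\tilde V$, we obtain

$$\|X-XZX\|_2\le\rho/4,\qquad Z=\hat V^Tg(\hat A)\,\hat U.$$

Therefore $\|I-ZX\|_2\le1/2$, the matrix $Z$ is nonsingular, and

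$$\|Z^{-1}-X\|_2=\|(X-XZX)(ZX)^{-1}\|_2\le\rho/2. \tag{17}$$

It follows that $\hat U$ and $\hat V$ are nonsingular. So the selected rows lie in $r$ distinct blocks, forming a set $\alpha\subset\{1,\dots,N\}$, and the columns lie in $r$ distinct blocks, forming a set $\beta$. The intersection contains at most one entry from each diagonal block of $F$. Consequently, for some $\theta\in\{-1,1\}^N$,

$$\hat A=h^{-1}U_\alpha\big(X+M_\omega(\xi)\big)V_\beta^T,\qquad M_\omega(\xi)=\sqrt{h/2}\;U_\alpha^{-1}D(\theta\xi)_{\alpha\beta}V_\beta^{-T}. \tag{18}$$

Here $\theta\xi$ is the entrywise product and $\omega=(\alpha,\beta,\theta,g)$. The number of possible $\omega$ is at most $8^N2^r\le2^{11r/2}$, regardless of $h$.

For fixed $\omega$, (18) shows that $Z$ is a function of $W=X+M_\omega(\xi)$. Put $\varphi_\omega(W)=W-Z^{-1}$ if $Z$ is nonsingular, and $\varphi_\omega(W)=0$ otherwise. By (17), inequality (16) implies that for some $\omega$

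$$\big\|M_\omega(\xi)-\varphi_\omega\big(X+M_\omega(\xi)\big)\big\|_2\le\rho/2. \tag{19}$$

We now count the solutions of (19). We average over an almost translation-invariant set of matrices $X$, as in the Hunt–Stein argument of statistics. The sets will be finite, so measurability plays no role.

Divide $[-1,1]^N$ into equal cubes, so small that every $M_\omega$ varies by at most $\rho/2$ on each. Let $\Xi$ be the set of their centres. By (12), for all $\omega$ and $Y$,

$$\#\{\xi\in\Xi:\ \|M_\omega(\xi)-Y\|_2\le\rho/2\}\le2^{-6r}|\Xi|. \tag{20}$$

The finite set $\mathcal M$ of all matrices $M_\omega(\xi)$ with $\xi\in\Xi$ generates an additive group isomorphic to some $\mathbb Z^d$. A large box $\mathcal B$ in this group satisfies $|\mathcal B+\mathcal M|\le2|\mathcal B|$. Put $\mathcal X=\mathcal B+\lambda I$, where $\lambda$ is any number so large that $\sigma_{\min}(X)\ge\rho/2$ on $\mathcal X$.

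For fixed $\omega$, the map $(X,\xi)\mapsto(W,\xi)$ is injective on $\mathcal X\times\Xi$, and $W$ takes at most $2|\mathcal X|$ values. Apply (20) with $Y=\varphi_\omega(W)$ for each of these values. It follows that at most $2^{1-6r}|\mathcal X||\Xi|$ pairs satisfy (19).

Summing over $\omega$, we see that (16) can hold for at most a fraction $2^{1-r/2}<1$ of the pairs. For any remaining pair, all crosses and all rules give an error greater than

$$\rho/4\ge \frac{c_1}{4\sqrt6}\,r^{1/4}\sqrt p.$$

Also $\sigma_r(A)\ge\sigma_{\min}(X)$, which tends to infinity with $\lambda$.

*Small ranks.* For $r<r_0$ a standard example of the type used in [7] suffices. Put $d=p-r+1$, $w=d^{-1/2}(1,\dots,1)^T\in\mathbb R^d$ and $B=I+\lambda ww^T$, where $\lambda\ge\sqrt p$. Let $A=\operatorname{diag}((1+\lambda)I_{r-1},B)$, padded with zeros. Then (1) holds, and (5) follows as above with $\tilde U=\tilde V=\operatorname{diag}(I_{r-1},w)$ and $F=I$.

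If $C$ misses one of the first $r-1$ columns, or contains no column of $B$, every $G$ gives an error of at least $\lambda$. Otherwise $C$ contains exactly one column of $B$, say the $j$th. Let $y=B^{-1}(\sqrt d\,w-e_j)$, extended by zeros. Then $\|y\|_2\le2$, $y^TC=0$ and $\|y^TA\|_2=\sqrt{d-1}$. Every $G$ thus gives an error of at least $\sqrt{d-1}/2\ge\sqrt p/3$. This proves (4) after $c$ is decreased. ∎

**Proof of Theorem 2.** Put $k=\lceil\kappa\sqrt L\,\rceil$ and $\vartheta=12K_0k/\sqrt{rn}$. Since $r\le L\le cr^2$, a small $c$ ensures that $r$ is large, $k\le r/2$ and $\vartheta\le1/2$.

There are at most $(en/r)^r\le e^L$ sets of $r$ indices. By (10), and by (9) with $u=2$, a Gaussian $n\times r$ matrix has the following properties with positive probability. Its smallest singular value is at least $\sqrt n/12$, and each $r\times r$ submatrix is nonsingular and has $k$ singular values at most $K_0k/\sqrt r$. Orthonormalizing such a matrix gives $U\in\mathbb R^{n\times r}$ in which every $U_\alpha$ is nonsingular and has $k$ singular values at most $\vartheta$.

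Let $T$ be a standard Gaussian element of the space

$$\mathcal T=\{XU^T+UY^T:\ X,Y\in\mathbb R^{n\times r}\},$$

equipped with the Frobenius inner product. Let $4\sqrt n\,F$ be an independent Gaussian $n\times n$ matrix, and set

$$A=\lambda^3UU^T+\lambda T+F.$$

We can write $T=XU^T+UY^T$ with $X=TU$ and $Y^T=U^TT(I-UU^T)$. Then

$$A=\lambda^3(U+\lambda^{-2}X)(U+\lambda^{-2}Y)^T-\lambda^{-1}XY^T+F,$$

so $\sigma_{r+1}(A)\le\|F\|_2+\|T\|_2^2/\lambda$. By (8), condition (1) fails with probability at most $e^{-n/2}+o(1)$ as $\lambda\to\infty$.

Fix $\alpha,\beta,j$. Let $\Pi=UU_\alpha^{-1}I_\alpha$ and $\Pi'=UU_\beta^{-1}I_\beta$, where $I$ is the identity of order $n$, and put

$$E=(I-\Pi)F(I-\Pi')^T,\qquad T'=T+\lambda^{-1}(F-E).$$

The matrix $E$ vanishes on the cross, $F-E\in\mathcal T$, and $A=\lambda^3UU^T+\lambda T'+E$. Hence

$$A-\Psi_j(\alpha,\beta,C,R)=E-\Phi(T')$$

for some Borel map $\Phi$. Given $F$, the matrix $T'$ is a standard Gaussian element of $\mathcal T$ shifted by $(F-E)/\lambda$. So the law of $(T',F)$ tends in total variation to that of the independent pair $(T,F)$. Therefore, for any $\rho>0$,

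$$\mathbb P\{\|A-\Psi_j(\alpha,\beta,C,R)\|_2\le\rho\}\le\sup_B\,\mathbb P\{\|E-B\|_2\le\rho\}+o(1). \tag{21}$$

The nonzero singular values of $\Pi$ are those of $U_\alpha^{-1}$. Thus $I-\Pi$ has $k$ singular values at least $1/\vartheta-1\ge1/(2\vartheta)$, and so does $I-\Pi'$. Compressing $E$ to the corresponding left singular vectors gives $\Lambda F_0\Lambda'$. Here $\Lambda,\Lambda'$ are diagonal with entries at least $1/(2\vartheta)$, and $4\sqrt n\,F_0$ is a Gaussian $k\times k$ matrix.

If $\|E-B\|_2\le\rho$, this Gaussian matrix lies in a fixed Frobenius ball of radius $16\vartheta^2\rho\sqrt{kn}$. Its density is at most 1, so the supremum in (21) is at most $(80\vartheta^2\rho\sqrt{n/k})^{k^2}$. This equals $e^{-k^2}$ for

$$\rho=\frac{\sqrt{k/n}}{80e\,\vartheta^2}\ge c_4\frac{r\sqrt n}{L^{3/4}}.$$

There are at most $e^{2L}$ triples $(\alpha,\beta,j)$, and $k^2\ge4L$. Taking $c\le c_4$, we conclude that (1) and (6) hold together with probability at least $1-e^{-n/2}-e^{-2L}-o(1)$. This is positive for large $\lambda$. ∎

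**Proof of Theorem 3.** We choose the rows first and then the columns, as in [5]. Each choice is preceded by a sparsification, an idea used for column selection in [12].

We need the following special case of a theorem of Cohen, Nelson and Woodruff [13]. There is an absolute integer $q$ such that, whenever $\|B\|_2^2\le2$ and $\|B\|_{\rm F}^2\le2r$, some diagonal matrix $S$ with at most $qr$ nonzero entries satisfies

$$\|(SB)^TSB-B^TB\|_2\le1/2.$$

Put $t=t(r,qr)$ and introduce the norm $\nu(W)=\max(\|W\|_2,\|W\|_{\rm F}/\sqrt r)$. Let $U$ have $r$ orthonormal columns, and let $W$ have as many rows as $U$. We claim that for some $\alpha$ with $U_\alpha$ nonsingular,

$$\nu(W-UU_\alpha^{-1}W_\alpha)\le(1+\sqrt3\,t)\,\nu(W). \tag{22}$$

We may assume $\nu(W)=1$. For $B=[\,U\ \ W\,]$ the cited theorem gives $\sigma_{\min}(SU)\ge1/\sqrt2$ and $\|SW\|_2\le\sqrt{3/2}$. An orthonormal basis of the column space of $SU$ has at most $qr$ nonzero rows. By the definition of $t$, there is a set $\alpha$ with $\|(SU)_\alpha^{-1}\|_2\le\sqrt2\,t$. Then

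$$\|U_\alpha^{-1}W_\alpha\|_2=\|(SU)_\alpha^{-1}(SW)_\alpha\|_2\le\sqrt3\,t.$$

Since $\nu$ coincides with the 2-norm on matrices of rank at most $r$, (22) follows.

Write $A=U\Sigma V^T+F$, where the first term is the singular value decomposition truncated to rank $r$. Then $\nu(F)\le\sqrt{p/r}$. Applying (22) to $U$ and $F$ gives rows $R=A_\alpha$ for which

$$E=A-UU_\alpha^{-1}R=F-UU_\alpha^{-1}F_\alpha,\qquad \nu(E)\le(1+\sqrt3\,t)\sqrt{p/r}.$$

The matrix $RV=U_\alpha\Sigma$ is nonsingular, so $R$ has rank $r$. Let the columns of $Q$ be an orthonormal basis of the row space of $R$, and apply (22) to $Q$ and $E^T$ to select the columns $\beta$. Then $\hat A$ is nonsingular and $\hat A^{-1}R=Q_\beta^{-T}Q^T$. The columns $\beta$ of $E$ form the matrix $E_C=C-UU_\alpha^{-1}\hat A$. Hence

$$A-C\hat A^{-1}R=E-E_CQ_\beta^{-T}Q^T,$$

and (22) yields (7). ∎
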